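# The Exact Worst-Case Cost of Subgroup Calibration in Survival Concordance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clinical survival model should rank patients correctly and be calibrated in every subgroup it serves. Enforcing calibration often weakens the ranking, and we ask how much of this loss is unavoidable. We find the exact worst case for discrete-time data with conditionally independent censoring, the time-dependent concordance index (C-index), and calibration of each subgroup's average curve. Let $d$ be the largest net concordance attainable in a subgroup, that is, the fraction of concordant pairs minus the fraction of discordant pairs. One randomized model is calibrated to any given tolerance on all subgroups and has net concordance at least $d/2+d^3/6$ in each. This curve cannot be improved. We construct populations, with very many overlapping subgroups, in which every sufficiently well calibrated model does essentially no better in some subgroup. Thus half of the C-index above chance can always be kept, while a nearly perfect C-index can be forced down to about $5/6$. If no individual's event probability exceeds $p\le 1/2$, the optimal retained fraction is $1-2p(1-p)$. Finally, given an accurate censoring model bounded away from zero, a post-hoc algorithm attains the same curve relative to any trained model, on finitely many subgroups, with polynomial sample size.

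## 1. Introduction

Survival models support two kinds of clinical decision. Triage needs *discrimination*: patients who will have an event sooner should be ranked as being at higher risk. Counselling and resource planning need *calibration*: predicted probabilities should agree with actual frequencies. A model calibrated over a whole hospital can still be wrong for older patients or for an ethnic minority, so calibration is increasingly required within many overlapping subgroups.

Suttaket and Kok (2025) address both aims with GRADUATE, which trains a network subject to one constraint per subgroup. Each constraint ties the subgroup's average predicted curve to its Kaplan–Meier curve. They argue that imposing these constraints in training balances the two aims better than post-processing does. Their experiments show better calibration, but also a cost. On one dataset the C-index falls from 0.715 to 0.664 or 0.624, depending on the constraint. On another it is significantly below that of the unconstrained network in 18 of 25 subgroups.

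Their theory compares the training loss with its constrained optimum. It does not say what the constraints cost in concordance, or whether a better method could avoid that cost. We answer both questions in the worst case.

We write the C-index of a model $f$ in subgroup $g$ as $\frac12+K_g(f)/(2\pi_g)$. Here $\pi_g$ is the probability that a pair is comparable, and $K_g(f)$ is the *net concordance*. Let $K_g^*$ be its maximum over all models, and put
$$\varphi(d)=\frac d2+\frac{d^3}{6}.$$
Throughout, time is discrete, censoring is independent of the event time given the covariates, and models may be randomized. We make three contributions.

- **The exact trade-off (Theorem 1).** For every population and every positive tolerance, one model is calibrated on all subgroups and satisfies $K_g(f)\ge\varphi(K_g^*)$ in all of them. The curve $\varphi$ is optimal at every point. The converse holds for all models, however they are trained. It uses a very large horizon and family of subgroups, and a small tolerance.
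- **The trade-off for rare events (Theorem 2).** Suppose every individual has an event within the horizon with probability at most $p\le1/2$. Then the largest fraction of $K_g^*$ that can be guaranteed is exactly $1-2p(1-p)$.
- **A post-hoc algorithm (Theorem 3).** Suppose there are finitely many subgroups, and that an accurate censoring model bounded away from zero is available. Any trained model $f$ can then be post-processed into a calibrated model with net concordance at least $\varphi(K_g(f))-\varepsilon$ in every subgroup. In-training methods therefore have no better worst-case guarantee. If patients are instead ranked by the algorithm's predicted hazards, the loss is at most $\varepsilon$.

Table 1 places these results beside other calibration requirements.

**Table 1.** Net concordance that can be guaranteed in every subgroup, where $d=K_g^*$.

| Calibration requirement | Ranking by | Best guarantee | Where |
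|---|---|---|---|
| Population average | Survival probability | $d$ | Section 3.3 |
| Subgroup averages | Survival probability | $d/2+d^3/6$ | Theorem 1 |
| Subgroup averages, risks at most $p\le\frac12$ | Survival probability | Fraction $1-2p(1-p)$ of $d$ | Theorem 2 |
| Subgroups, conditional on the prediction | Survival probability | No positive fraction of $d$ | Example 2 |
| Any of the above | Hazard | $d$ (known) | Section 3.3 |

Section 2 discusses earlier work, and Section 3 gives the definitions. Section 4 describes the model and the algorithm. Section 5 contains the proofs. Section 6 gives two examples, Section 7 discusses consequences for practice, and Section 8 concludes.

## 2. Related Work

Several methods add a calibration term to the training loss (Goldstein et al. 2020, Kamran and Wiens 2021), and this literature reports an empirical tension with discrimination. Qi et al. (2024a, b) give post-processing methods that improve distribution calibration while preserving a concordance index of the input model. The conditional calibration guarantee of Qi et al. (2024b) assumes that the input model is already consistent. Neither method is compared with the best attainable concordance. Our formulation, which combines calibration of subgroup-average curves with concordance within subgroups, comes from Suttaket and Kok (2025). Wang et al. (2026) study group-conditional concordance as a fairness measure.

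The index we use is that of Antolini et al. (2005). The closest theoretical results are those of Rindt et al. (2022) and Gandy and Matcham (2022). They show that the true survival curves need not maximize this index, and that the optimal ranking is by hazard. That leaves our question open, because many models other than the true one are calibrated on subgroup averages. We know of no earlier result that determines how much concordance the best of those models retains.

Multicalibration was introduced by Hébert-Johnson et al. (2018) and connected to ranking by Dwork et al. (2019). Our algorithm applies the outcome indistinguishability method of Dwork et al. (2021) and Gopalan et al. (2023) to pairs of patients. It handles censoring by inverse probability weighting (Robins and Rotnitzky 1992). Our converse uses Ramsey's theorem to make an arbitrary procedure depend only on the order of its inputs, a device used by Yao (1981) and Alon et al. (2019). The new ingredients are the subgroups to which we apply it and the two inequalities, Lemmas 1 and 4, that produce the same cubic from opposite sides.

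## 3. Background

### 3.1. Problem Setup

A *population* is a distribution of covariates $X$, an event time $T\in\{1,\dots,\tau+1\}$ and a censoring time $C\in\{1,\dots,\tau\}$, with $T\perp C\mid X$. The value $T=\tau+1$ means that no event occurs within the horizon. We observe $X$, $Y=\min(T,C)$ and $\Delta=\mathbb I[T\le C]$. Define
$$S_t(x)=P(T>t\mid x),\qquad h_t(x)=1-\frac{S_t(x)}{S_{t-1}(x)},\qquad G_t(x)=P(C\ge t\mid x),$$
with $h_t(x)=0$ if $S_{t-1}(x)=0$. A *subgroup* is a measurable set $g$ of covariate values with positive probability.

A *score* assigns real numbers $f_t(x,\xi)$, for $1\le t\le\tau$, to an individual. The seed $\xi$ is uniform on $[0,1]$, is drawn separately for each individual, and is independent of everything else. A *model* is a score that takes values in $[0,1]$ and is nonincreasing in $t$. Deterministic models ignore the seed.

### 3.2. Subgroup Calibration

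A model is *$\varepsilon$-calibrated on $g$* if
$$\big|\mathbb E[f_t(X,\xi)\mid X\in g]-P(T>t\mid X\in g)\big|\le\varepsilon\quad\text{for all }t\le\tau .$$
This is the population requirement that GRADUATE approximates using Kaplan–Meier curves. A bound $c$ on the mean squared discrepancy over time implies it with $\varepsilon=\sqrt{c\tau}$. Conversely, it implies such a bound with $c=\varepsilon^2$.

### 3.3. Time-Dependent Concordance

Draw two individuals independently from $g$, and mark the second with primes. The ordered pair is *comparable* if $T\le\min(C,C')$ and $T<T'$. This event is observable. Let $\pi_g$ be twice its probability, and define
$$K_g(f)=2\,\mathbb E\big[\operatorname{sgn}\big(f_T(X',\xi')-f_T(X,\xi)\big)\,\mathbb I[\text{comparable}]\big].$$
With half credit for tied predictions, the time-dependent C-index is $\frac12+K_g(f)/(2\pi_g)$ whenever $\pi_g>0$. Since $\pi_g$ does not depend on $f$, retaining a fraction of the net concordance means retaining the same fraction of the C-index above $\frac12$.

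Put $\sigma_t(x,x')=\mathbb E\operatorname{sgn}(f_t(x',\xi')-f_t(x,\xi))$, which is antisymmetric in $x$ and $x'$. Abbreviate $S_t(X)$ and $S_t(X')$ to $S_t$ and $S_t'$, and likewise for $G$ and $h$. Then
$$K_g(f)=2\,\mathbb E\sum_{t=1}^\tau G_tG_t'\,(S_{t-1}-S_t)\,S_t'\,\sigma_t
=\mathbb E\sum_{t=1}^\tau G_tG_t'\,e_t\,\sigma_t,\tag{1}$$
where the second equality follows by exchanging the two individuals, and
$$e_t=S_{t-1}S_t'-S_{t-1}'S_t=S_{t-1}S_{t-1}'(h_t-h_t').$$
This recovers the known optimality of ranking by hazard:
$$K_g^*:=\max_fK_g(f)=\mathbb E\sum_{t=1}^\tau G_tG_t'\,|e_t|\in[0,1].\tag{2}$$
The maximum is attained in all subgroups at once by the score $-h$. It is also attained by the model
$$R_t(x)=\frac{\tau-t+1-h_t(x)}{\tau}.$$
For $0<\varepsilon<1$, the model $(1-\varepsilon)P(T>t)+\varepsilon R_t(x)$ ranks as $R$ does and is $\varepsilon$-calibrated on the whole population. Marginal calibration therefore costs nothing.

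## 4. Our Model and Algorithm

### 4.1. The Lottery Model

For $0<\varepsilon<1/2$, define
$$L_t(x,\xi)=(1-\varepsilon)\,\mathbb I[\xi<S_t(x)]+\varepsilon R_t(x).\tag{3}$$
This model draws a fictitious event time from the individual's survival distribution. It predicts the corresponding step curve and breaks ties by hazard. Its mean given $x$ is within $\varepsilon$ of $S_t(x)$, so it is $\varepsilon$-calibrated on every subgroup.

Suppose $h_t>h_t'$. The lottery ranks this pair wrongly exactly when the first indicator is 1 and the second is 0. Hence
$$\sigma_t=1-2S_t(1-S_t')\qquad\text{when }h_t>h_t'.\tag{4}$$

### 4.2. Post-Hoc Training

The algorithm receives:

- a family $\mathcal G$ of $m$ subgroups;
- a set $\mathcal F$ of $J\ge1$ deterministic models trained on separate data;
- a fixed censoring model $\hat G>0$;
- a finite family $\mathcal I$ of Borel subsets of $[0,1]$ that includes $[0,1]$, such as all unions of the bins of a calibration plot.

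It maintains a conditional distribution $q_t(x)$ on $\{1,\dots,\tau+1\}$. Write $\hat S$, $\hat h$ and $\hat L$ for the survival function, hazard and lottery (3) computed from $q$. Each observation is converted to a vector
$$\tilde q_t=\frac{\Delta\,\mathbb I[Y=t]}{\hat G_t(X)}\quad(t\le\tau),\qquad \tilde q_{\tau+1}=1-\sum_{t\le\tau}\tilde q_t .$$
For a score $f$ with pairwise signs $\sigma$, define the symmetric kernel
$$\Gamma_f(x,t;x',t')=\operatorname{sgn}(t'-t)\,\hat G_{t\wedge t'}(x)\,\hat G_{t\wedge t'}(x')\,\sigma_{t\wedge t'}(x,x'),$$
with value 0 when $t=t'$.

**Algorithm 1.** The parameters are $\zeta=\varepsilon/60$ and an integer $N$. Start with $q$ uniform and repeat the following round.

1. Draw two fresh batches. For each $g\in\mathcal G$, use the first $N$ members of $g$ in each batch.
2. For each $g$ and each $f\in\mathcal F\cup\{-\hat h,\hat L\}$, use the first batch to form
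$$\hat\psi_{g,f}(x,t)=\frac1{2N}\sum_{i=1}^N\sum_{t'}\big(\tilde q^{\,i}_{t'}+q_{t'}(X_i)\big)\Gamma_f(x,t;X_i,t'),$$
clipped to $[-1,1]$. The *tests* for $g$ are these functions, together with $\mathbb I[t>s]\,\mathbb I[\hat S_s(x)\in I]$ for $s\le\tau$ and $I\in\mathcal I$.
3. For each $g$ and each of its tests $\psi$, use the second batch to compute
$$\frac1N\sum_{i=1}^N\sum_t\big(\tilde q^{\,i}_t-q_t(X_i)\big)\psi(X_i,t).$$
4. If all these values lie in $[-4\zeta,4\zeta]$, return $q$. Otherwise choose a violating pair $(g,\psi)$, negating $\psi$ if its value is negative. For $x\in g$, multiply $q_t(x)$ by $\exp(2\zeta\psi(x,t))$ and renormalize over $t$.

The output depends on $x$ only through its subgroup memberships, the predictions of the trained models, and $\hat G$. No model is retrained.

## 5. Mathematical Proof

Proposition 1 bounds the loss of the lottery. Proposition 2 reduces a converse for all models to an inequality about one-parameter families of distributions. Proposition 3 proves that inequality. We then deduce the theorems.

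### 5.1. Notation

1. We write $z_+=\max(z,0)$. For $c\in[0,1]$, put $I_c=[\frac{1-c}2,\frac{1+c}2]$ and $\theta_c=\frac{1-c^2}4$. Then $u(1-u)\ge\theta_c$ exactly when $u\in I_c$. Direct integration gives
$$\int_{I_c}2u\,du=c,\qquad \int_0^1\big(u(1-u)-\theta_c\big)_+\,2u\,du=\int_{I_c}u(2u-1)\,du=\frac{c^3}6 .\tag{5}$$

2. A *flow on $[1-p,1]$* is a family $(\mu_u)_{1-p\le u\le1}$ of probability laws on $[0,1]$ with three properties. The law $\mu_u$ has mean $u$. The family is stochastically nondecreasing in $u$. It is obtained by linear interpolation between finitely many laws.

3. For a flow, put $\omega_y(u)=\mu_u((y,1])$. Put $D(u)=P(Z<Z')$, where $Z$ and $Z'$ are independent with law $\mu_u$. Each $\omega_y$ is continuous, piecewise linear and nondecreasing, and
$$\int_0^1\omega_y(u)\,dy=u.\tag{6}$$

### 5.2. Proof of Theorems 1 and 2

**Proposition 1.** *In every population, $K_g(L)\ge\varphi(K_g^*)$ for every subgroup $g$. If $S_\tau(x)\ge1-p$ for all $x$, where $p\le1/2$, then also $K_g(L)\ge(1-2p(1-p))K_g^*$.*

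*Proof.* Define
$$M(u,v)=\frac{uv}{2(u+v)},\qquad V(u,v)=M(u,v)(u-v)^2,$$
with $M(0,0)=0$. We use the following inequality, which is proved below.

**Lemma 1.** *Let $0\le u\le u_0\le1$ and $0\le v\le v_0\le1$. If $e=u_0v-v_0u\ge0$, then $uv+e\le u_0v_0$ and*
$$e\,u(1-v)\le\int_{uv}^{uv+e}(\sqrt z-z)\,dz+V(u_0,v_0)-V(u,v).$$

Fix a pair of covariate values. Put $V_t=V(S_t,S_t')$ and $J_t=[S_tS_t',\,S_tS_t'+|e_t|]$. At each time, apply Lemma 1 with the pair ordered so that $e_t\ge0$. This is allowed because $V$ is symmetric. The intervals $J_t$ lie in $[0,1]$ and have disjoint interiors. By (4),
$$\frac{|e_t|-e_t\sigma_t}{2}\le\int_{J_t}(\sqrt z-z)\,dz+V_{t-1}-V_t .$$

Multiply by $G_tG_t'$ and sum over $t$. These weights are nonincreasing, $V_0=0$, and $V_t\ge0$. Summation by parts therefore gives $\sum_tG_tG_t'(V_{t-1}-V_t)\le0$. Averaging over pairs from $g$, we obtain
$$\frac{K_g^*-K_g(L)}2\le\int_0^1\rho(z)(\sqrt z-z)\,dz,\qquad \rho(z)=\mathbb E\sum_tG_tG_t'\,\mathbb I[z\in J_t].\tag{7}$$
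Here $0\le\rho\le1$ almost everywhere, and $\int\rho=K_g^*$ by (2).

Let $d=K_g^*$. By (5), with $z=u^2$, the right side of (7) is at most
$$\theta_d\,d+\int_0^1(\sqrt z-z-\theta_d)_+\,dz=\frac d4-\frac{d^3}{12}.$$
This proves the first claim. Under the hypothesis of the second, $\rho$ vanishes below $(1-p)^2$. On $[(1-p)^2,1]$ we have $\sqrt z-z\le p(1-p)$, so (7) proves the second claim too. ∎

*Proof of Lemma 1.* If $v=0$, then $e=0$ and $V(u,v)=0$, so the claims hold. Assume $v>0$ and put $\bar u=u+e/v$. Since $v_0\ge v$, we have $\bar u\le u_0$. Thus $uv+e=\bar uv\le u_0v_0$.

For $s\ge0$,
$$\partial_sV(s,v)=\frac{v^2(s-v)^2}{2(s+v)^2}+v(s-v)\frac{s}{s+v}\ \ge\ v(s-v)\frac{\sqrt s}{\sqrt s+\sqrt v}=v\big(s-\sqrt{sv}\big).$$
The inequality holds because $(s-v)\big(\frac s{s+v}-\frac{\sqrt s}{\sqrt s+\sqrt v}\big)\ge0$. Integrating from $u$ to $\bar u$ gives
$$V(\bar u,v)-V(u,v)\ge eu+\frac{e^2}{2v}-\int_{uv}^{uv+e}\sqrt z\,dz.\tag{8}$$

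Next, let $\lambda=v/v_0\in[v,1]$. Then
$$\bar u-v=\lambda(u_0-v_0)+(1-\lambda)\frac ev .$$
The function $M$ is nondecreasing in each argument, and $M(\bar u,v)\le v/2$. Convexity of the square therefore gives
$$V(\bar u,v)\le V(u_0,v_0)+\frac v2(1-v)\frac{e^2}{v^2}=V(u_0,v_0)+\frac{e^2}{2v}-\frac{e^2}2.\tag{9}$$
Combining (8) and (9),
$$V(u_0,v_0)-V(u,v)\ge eu+\frac{e^2}2-\int_{uv}^{uv+e}\sqrt z\,dz=eu(1-v)-\int_{uv}^{uv+e}(\sqrt z-z)\,dz.\qquad∎$$

We now turn to the converse. Consider patients whose survival curves stay close together but who take turns having the highest hazard. A model can follow those turns only if their predictions nearly coincide. The quantity $D(u)$ measures how often they fail to coincide near survival level $u$.

**Proposition 2.** *Let $0<p\le1$ and $0<d\le W:=1-(1-p)^2$. Suppose a number $\Lambda$ satisfies*
$$\theta d+\int_{1-p}^1(D(u)-\theta)_+\,2u\,du\ge\Lambda\tag{10}$$
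*for every flow on $[1-p,1]$ and every $\theta\ge0$. Then for every $\eta\in(0,1)$ there are a population with finitely many covariate values, a finite family $\mathcal G$, and a tolerance $\varepsilon>0$ with the following properties.*

*The population has $C\equiv\tau$ and $S_\tau\equiv1-p$. For every model $f$ that is $\varepsilon$-calibrated on all of $\mathcal G$, some $g\in\mathcal G$ satisfies*
$$|K_g^*-d|\le\eta\qquad\text{and}\qquad K_g(f)\le d-2\Lambda+\eta .\tag{11}$$
*If $p=1$, then also $\pi_g\ge1-\eta$ for all $g\in\mathcal G$.*

*Proof.* Fix an integer $r>13/\eta$ and put $k=r^2$.

**The populations.** For a horizon $\tau$, the covariate values are the $k$-element subsets $x$ of $\{1,\dots,\tau\}$. We call them *types* and make them equally likely. Given $x$, the event occurs at each element of $x$ with probability $p/k$, and otherwise $T=\tau+1$. Set $C=\tau$. Let $\mathcal G$ consist of all nonempty sets of at most $r$ types. If $p=1$, then $\pi_g=1-P(T=T')\ge1-1/k\ge1-\eta$.

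The *level* $\ell(x,t)$ is the number of elements of $x$ greater than $t$. Thus $S_t(x)=s_{\ell(x,t)}$, where $s_\ell=1-p+p\ell/k$. For $0\le j\le k-r$ put $w_j=2ps_j/k$, and write $w(A)=\sum_{j\in A}w_j$. We have $w_j\le s_{j+1}^2-s_j^2$, and $w_j\ge s_j^2-s_{j-1}^2$ for $j\ge1$. Hence
$$W-\frac2r\le\sum_{j=0}^{k-r}w_j\le W\le1.\tag{12}$$

We use two lemmas about these populations, both proved below.

**Lemma 2.** *For every $\varepsilon>0$ there is a horizon $\tau$ with the following property. If $f$ is $\varepsilon$-calibrated on each single type, then there are a set $H$ of $rk$ times and stochastically nondecreasing laws $\nu_0,\dots,\nu_k$ on $[0,1]$ such that:*

*(i) the mean of $\nu_\ell$ is within $\varepsilon$ of $s_\ell$;*

*(ii) for every type $x\subseteq H$ and every $t$, the law of $f_t(x,\xi)$ is within 1-Wasserstein distance $3\varepsilon$ of $\nu_{\ell(x,t)}$.*

**Lemma 3.** *Let $H$ be a set of $rk$ times, and let $A\subseteq\{0,\dots,k-r\}$. There are a subgroup $g=g(H,A)=\{x^0,\dots,x^{r-1}\}$ of distinct types contained in $H$, and times $t(j,a)$ for $j\in A$ and $0\le a<r$, such that:*

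*(i) at time $t(j,a)$, type $x^{a'}$ has level $j+a'$ if $a'\ge a$, and level $j+a'+1$ otherwise;*

*(ii) every model $f$ satisfies*
$$\Big|K_g(f)-\sum_{j\in A}w_j\bar\sigma_j\Big|\le\frac4r,\qquad\text{where }\ \bar\sigma_j=\frac1{r^2}\sum_{a,a'}\sigma_{t(j,a)}(x^a,x^{a'});$$

*(iii) $|K_g^*-w(A)|\le5/r$.*

Suppose the proposition fails. For each $n$, take $\varepsilon=1/n$ and the horizon from Lemma 2. There is then a model $f^n$, calibrated on $\mathcal G$ to that tolerance, for which no member of $\mathcal G$ satisfies (11). Let $H_n$ and $\nu^n_\ell$ be given by Lemma 2. Pass to a subsequence along which each $\nu_\ell^n$ converges weakly to a law $\nu_\ell$. The limits are stochastically nondecreasing, and $\nu_\ell$ has mean exactly $s_\ell$.

**A flow.** Put $\nu_\ell=\nu_0$ for $\ell<0$ and $\nu_\ell=\nu_k$ for $\ell>k$. Define
$$\bar\nu_j=\frac1r\sum_{a=0}^{r-1}\nu_{j+a},\qquad 1-r\le j\le k .$$
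Their means $u_j$ increase strictly from $1-p$ to $1$. Linear interpolation, with $\mu_{u_j}=\bar\nu_j$, gives a flow. Write $D_j=D(u_j)$.

Consecutive laws $\bar\nu_j$ are within total variation distance $1/r$. Hence $|D(u)-D_j|\le2/r$ on $[u_j,u_{j+1}]$. For $0\le j\le k-r$ we have $u_{j+1}-u_j=p/k$ and $u_j\ge s_j$, so this interval has mass at least $w_j$ under $2u\,du$. By (12), the mass not accounted for by the $w_j$ is at most $2/r$. Since $D\le1/2$, every $\theta\ge0$ satisfies
$$\int_{1-p}^1(D(u)-\theta)_+\,2u\,du\le\sum_{j=0}^{k-r}w_j(D_j-\theta)_++\frac3r.\tag{13}$$

**Choice of subgroup.** List $0,\dots,k-r$ in decreasing order of $D_j$. Let $A$ be the shortest initial segment with $w(A)\ge d$, and let $\theta$ be the last value $D_j$ taken. If no such segment exists, let $A$ contain all indices and put $\theta=0$. In both cases,
$$d-\frac2r\le w(A)\le d+\frac2k .$$
By (10) and (13),
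$$\sum_{j\in A}w_jD_j=\theta\,w(A)+\sum_{j=0}^{k-r}w_j(D_j-\theta)_+\ge\Lambda-\frac3r.\tag{14}$$
Put $g_n=g(H_n,A)$. Lemma 3(iii) gives $|K^*_{g_n}-d|\le7/r<\eta$.

**Its concordance.** The function $\chi(z,z')=2\,\mathbb I[z'\ge z]-1$ is bounded, upper semicontinuous, and at least $\operatorname{sgn}(z'-z)$. Consider two types in $H_n$ at a time when their levels are $\ell$ and $\ell'$. Their seeds are independent, so Lemma 2(ii) and the portmanteau theorem bound the limit superior of their $\sigma$ by $\iint\chi\,d\nu_\ell\,d\nu_{\ell'}$.

Fix $j\in A$. By Lemma 3(i), the levels of the $r$ types at time $t(j,a)$ are $j,\dots,j+r-1$, except that the entry $j$ is replaced by $j+a$. Replacing one entry changes an average of $\chi$ by at most $2/r$. Therefore
$$\limsup_n\bar\sigma_j\le\iint\chi\,d\bar\nu_j\,d\bar\nu_j+\frac2r=1-2D_j+\frac2r .$$
Lemma 3(ii) and (14) now give
$$\limsup_nK_{g_n}(f^n)\le w(A)-2\Lambda+\frac{12}r\le d-2\Lambda+\frac{13}r .$$
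Thus $g_n$ satisfies (11) for large $n$, which is a contradiction. ∎

*Proof of Lemma 2.* The laws on $[0,1]$ form a compact space under the 1-Wasserstein distance. Partition it into finitely many cells of diameter at most $\varepsilon$. Colour a type $x=\{x_1<\dots<x_k\}$ by the list of the $k$ cells that contain the laws of $f_{x_1}(x,\xi),\dots,f_{x_k}(x,\xi)$. The number of colours does not depend on $\tau$ or $f$.

Ramsey's (1930) theorem states that, for a fixed number of colours and sufficiently large $\tau$, every colouring of the $k$-subsets of $\{1,\dots,\tau\}$ admits a set $H$ of size $rk$ whose $k$-subsets all have one colour. Choose any type $\bar x\subseteq H$. For $\ell<k$, let $\nu_\ell$ be the law of $f_{\bar x_{k-\ell}}(\bar x,\xi)$. Let $\nu_k$ be the point mass at 1. These laws are stochastically nondecreasing because $f$ is nonincreasing in time. Calibration gives (i).

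For (ii), suppose first that $\ell(x,t)=\ell<k$. Then $f_t(x,\xi)\le f_{x_{k-\ell}}(x,\xi)$, and both have mean within $\varepsilon$ of $s_\ell$. Their laws are therefore within distance $2\varepsilon$, and the second lies in the same cell as $\nu_\ell$. If $\ell(x,t)=k$, the mean of $f_t(x,\xi)$ is at least $1-\varepsilon$, so its law is within $\varepsilon$ of $\nu_k$. ∎

*Proof of Lemma 3.* Allocate the times of $H$ in increasing order, in rounds indexed by $j=k-1,k-2,\dots,1-r$. Type $x^a$ receives one time in round $j$ exactly when $0\le j+a\le k-1$.

- If $j\notin A$, all participating types receive the same new time.
- If $j\in A$, all types participate, and they receive distinct new times $t(j,r-1)<\dots<t(j,0)$.

At most $rk$ times are used. Each type receives $k$ of them, and the types are distinct because they start in different rounds. At its own time in round $j$, type $x^a$ moves from level $j+a+1$ to level $j+a$. This proves (i).

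The first expression in (1) becomes
$$K_g(f)=\frac{2p}{kr^2}\sum_{a,a'}\ \sum_{t\in x^a}S_t(x^{a'})\,\sigma_t(x^a,x^{a'}).$$
Each type has $r-1$ times in rounds outside $\{0,\dots,k-r\}$. These contribute at most $2r/k=2/r$ in absolute value.

In every remaining round $j$, all survival probabilities lie in $[s_j,s_j+r/k]$. Replacing them by $s_j$ changes the total by at most $2r/k=2/r$. After this replacement, a round in $A$ contributes $w_j\bar\sigma_j$. A round outside $A$ contributes zero, by antisymmetry of $\sigma_t$. This proves (ii).

At time $t(j,a)$, only $x^a$ has positive hazard. The optimal model $R$ therefore has $\bar\sigma_j=1-1/r$ for every $j\in A$. Now (ii) and (12) give (iii). ∎

**Proposition 3.** *Condition (10) holds in each of the following cases.*

*(a) $p=1$, $0<d\le1$, and $\Lambda=d/4-d^3/12$.*

*(b) $0<p'<p\le1/2$, $d=(1-2p')(p-p')$, and $\Lambda=d\,p'(1-p')$.*

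*Proof.* Part (a) rests on the following lemma, proved below.

**Lemma 4.** *Let $\alpha\ge\beta$ be continuous, piecewise linear, nondecreasing functions on $[0,1]$, both equal to 0 at 0 and to 1 at 1. For every $c\in(0,1]$,*
$$\int_0^1\big(\beta(1-\beta)+(\alpha-\beta)(1-\alpha)-\theta_c\big)_+\,(\alpha\beta)'\,du\ge\frac{c^3}6 .$$

(a) Fix a flow on $[0,1]$ and thresholds $0\le y<y'<1$. Put $\alpha=\omega_y$ and $\beta=\omega_{y'}$. These satisfy the hypotheses of Lemma 4, because $\mu_0$ and $\mu_1$ are the point masses at 0 and 1.

The sets $[0,y]$, $(y,y']$ and $(y',1]$ have masses $1-\alpha$, $\alpha-\beta$ and $\beta$. Counting only pairs that fall in different sets gives
$$D\ge\beta(1-\beta)+(\alpha-\beta)(1-\alpha).$$
Squaring (6) and differentiating gives, outside finitely many points,
$$2u=2\iint_{0\le y<y'<1}(\omega_y\omega_{y'})'(u)\,dy\,dy' .$$
The triangle has area $1/2$. Tonelli's theorem and Lemma 4 therefore give $\int_0^1(D-\theta_c)_+\,2u\,du\ge c^3/6$. By (5), this says that
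$$\int_0^1(D(u)-\theta)_+\,2u\,du\ge\int_0^1(u(1-u)-\theta)_+\,2u\,du$$
for $0\le\theta<1/4$. The same holds for $\theta\ge1/4$, where the right side vanishes. Restricting the right side to $I_d$ and using (5) again, the left side of (10) is at least
$$\theta d+\int_{I_d}(u(1-u)-\theta)\,2u\,du=\theta_d\,d+\frac{d^3}6=\frac d4-\frac{d^3}{12}.$$

(b) Fix a flow on $[1-p,1]$, and let $U=\{u:D(u)\ge p'(1-p')\}$. For $y<1$, the function $1-\omega_y$ decreases continuously from $m_y:=1-\omega_y(1-p)$ to 0. By (6), $\int_0^1m_y\,dy=p$.

Since $D\ge\omega_y(1-\omega_y)$, we have $u\in U$ whenever $1-\omega_y(u)\in[p',1-p']$. Writing $|\cdot|$ for Lebesgue measure,
$$\int_U\omega_y'(u)\,du\ge\big|[0,m_y]\cap[p',1-p']\big|\ge(1-2p')(m_y-p').$$
Integrate over $y$ and use (6) to obtain $|U|\ge d$. As $2u\ge1$ on $[1-p,1]$, the left side of (10) is at least
$$\theta d+d\big(p'(1-p')-\theta\big)_+\ge\Lambda.\qquad∎$$

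*Proof of Lemma 4.* Put $\psi(b)=(b(1-b)-\theta_c)_+$. Since $(\alpha\beta)'\ge\alpha\beta'\ge0$, the integral is at least
$$\int_0^1\psi(\beta)(\alpha\beta)'\,du+\int_0^1\mathbb I[\beta\in I_c]\,(\alpha-\beta)(1-\alpha)\,\alpha\beta'\,du .$$
Integrate the first term by parts. There is no boundary term, because $\psi(0)=\psi(1)=0$. Then substitute $b=\beta(u)$, and let $a(b)$ be the value of $\alpha$ when $\beta$ first reaches $b$. The function $a$ is nondecreasing, and $b\le a(b)\le1$. The last display equals
$$\int_{I_c}\big[a\,b(2b-1)+a(a-b)(1-a)\big]\,db=\frac{c^3}6+\int_{I_c}Q(a(b),b)\,db,$$
where we used (5) and put
$$Q(a,b)=(1-a)\big[a(a-b)+b(1-2b)\big].$$

The interval $I_c$ is symmetric about $1/2$. It therefore suffices to show that $Q(a_1,b)+Q(a_2,1-b)\ge0$ for $b\le1/2$, where $a_1=a(b)$ and $a_2=a(1-b)$. Since $a_2\ge\max(a_1,1-b)$,
$$Q(a_2,1-b)\ge-(1-a_2)(1-b)(1-2b)\ge-\min(1-a_1,b)\,(1-b)(1-2b).$$
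If $a_1\ge1-b$, then $a_1(a_1-b)\ge(1-b)(1-2b)$, and so $Q(a_1,b)\ge(1-a_1)(1-b)(1-2b)$. If $b\le a_1\le1-b$, then $a_1(1-a_1)\ge b(1-b)$, and so
$$Q(a_1,b)-b(1-b)(1-2b)=(a_1-b)\big[a_1(1-a_1)-b(1-2b)\big]\ge0 .$$
In both cases the sum is nonnegative. ∎

We can now state the main result.

**Theorem 1 (Exact trade-off).**

*(a) For every population and every $\varepsilon\in(0,1/2)$, the randomized model (3) is $\varepsilon$-calibrated on every subgroup $g$ and satisfies*
$$K_g(L)\ge\frac{K_g^*}2+\frac{(K_g^*)^3}6 .$$

*(b) For every $d\in(0,1]$ and $\eta\in(0,1)$, there are an uncensored population with finitely many covariate values, a finite family $\mathcal G$ and a tolerance $\varepsilon>0$ with the following property. For every deterministic or randomized model $f$ that is $\varepsilon$-calibrated on all of $\mathcal G$, some $g\in\mathcal G$ satisfies*
$$\pi_g\ge1-\eta,\qquad |K_g^*-d|\le\eta,\qquad K_g(f)\le\frac d2+\frac{d^3}6+\eta .$$

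*Proof.* Part (a) is Proposition 1, together with the calibration noted after (3). Part (b) follows from Propositions 2 and 3(a), since $d-2(d/4-d^3/12)=\varphi(d)$. ∎

**Theorem 2 (Rare events).** *Let $0<p\le1/2$, and consider populations in which $P(T\le\tau\mid X=x)\le p$ for all $x$.*

*(a) In every such population, the lottery satisfies $K_g(L)\ge(1-2p(1-p))K_g^*$ for all subgroups $g$.*

*(b) For every $c>1-2p(1-p)$, there are such a population, a finite family $\mathcal G$ and an $\varepsilon>0$ such that every model $f$ that is $\varepsilon$-calibrated on all of $\mathcal G$ has $K_g(f)<cK_g^*$ for some $g\in\mathcal G$ with $K_g^*>0$.*

*Proof.* Part (a) is Proposition 1. For (b), choose $p'\in(0,p)$ with $c':=1-2p'(1-p')<c$, and take $d$ from Proposition 3(b). Then $0<d\le p\le W$. Proposition 2 gives a subgroup with $K_g^*\ge d-\eta$ and $K_g(f)\le c'd+\eta$. Choose $\eta$ small enough that $c'd+\eta<c(d-\eta)$. ∎

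**Remark (Deterministic models).** Suppose $X$ has no atoms and $\mathcal G$ is finite. Then part (a) of each theorem holds on $\mathcal G$ for a deterministic model, up to an arbitrarily small additive error. To see this, partition the covariate space into finitely many cells of probability at most $b$, and draw one seed per cell. Two members of $g$ share a cell with probability at most $b/P(g)$, so the expected net concordance changes by $O(b/P(g))$. Expected subgroup means do not change. Redrawing one seed changes any of these quantities by at most four times the conditional probability of its cell. By the Efron–Stein inequality, their variances are $O(b/P(g))$. For small $b$, Chebyshev's inequality yields one choice of seeds that works for all of them.

### 5.3. Proof of Theorem 3

**Assumption 1.** Every subgroup in $\mathcal G$ has probability at least $\kappa>0$.

**Assumption 2.** The function $\hat G_t(x)$ equals $P(\hat C\ge t\mid x)$ for some censoring time $\hat C$. For some $\gamma>0$, and for all $x$ and $t\le\tau$,
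$$\hat G_t(x)\ge\gamma\qquad\text{and}\qquad|\hat G_t(x)-G_t(x)|\le\gamma\varepsilon/120 .$$

Assumption 2 holds, for example, when the censoring law is known and bounded away from zero.

**Theorem 3 (Post-hoc attainment).** *Let $\varepsilon,\delta\in(0,1/2)$, and let Assumptions 1 and 2 hold. With a suitable $N$ and batches of size $\lceil2N/\kappa\rceil$, the following holds with probability at least $1-\delta$. Algorithm 1 stops after using*
$$O\!\left(\frac{\log(\tau+1)}{\kappa^2\gamma^2\varepsilon^4}\,\log\frac{mJ|\mathcal I|\tau}{\kappa\varepsilon\delta}\right)$$
*independent observations. For all $g\in\mathcal G$, $f\in\mathcal F$, $t\le\tau$ and $I\in\mathcal I$, its output satisfies:*

*(i) $\big|\mathbb E\big[(\hat S_t(X)-\mathbb I[T>t])\,\mathbb I[\hat S_t(X)\in I]\ \big|\ X\in g\big]\big|\le\varepsilon$;*

*(ii) $K_g(-\hat h)\ge K_g(f)-\varepsilon$;*

*(iii) $\hat L$ is $2\varepsilon$-calibrated on $g$, and $K_g(\hat L)\ge\varphi(K_g(f))-\varepsilon$.*

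*Proof.* Let $q_t^*(x)=P(T=t\mid x)$. Write $\langle v,\psi\rangle_g=\mathbb E[\sum_tv_t(X)\psi(X,t)\mid X\in g]$. For $t\le\tau$ we have $\mathbb E[\tilde q_t\mid X]=q_t^*G_t/\hat G_t$. Assumption 2 therefore gives
$$\|\tilde q\|_1\le2/\gamma,\qquad\big\|\mathbb E[\tilde q\mid X]-q^*(X)\big\|_1\le\zeta.\tag{15}$$

For $X$ and $X'$ drawn independently from $g$, define the symmetric bilinear form
$$B_{g,f}(v,v')=\mathbb E\sum_{t,t'}v_t(X)\,v'_{t'}(X')\,\Gamma_f(X,t;X',t').$$
Then $|B_{g,f}(q^*,q^*)-K_g(f)|\le2\sup|\hat G-G|\le\zeta$. Moreover,
$$B_{g,f}(q^*,q^*)-B_{g,f}(q,q)=2\langle q^*-q,\psi_{g,f}\rangle_g,\tag{16}$$
where
$$\psi_{g,f}(x,t)=\tfrac12\,\mathbb E\sum_{t'}(q^*+q)_{t'}(X')\,\Gamma_f(x,t;X',t')\in[-1,1].$$

**Accuracy of one round.** Condition on all earlier rounds. By the Chernoff bound, both batches contain $N$ members of every subgroup, except with probability $2me^{-N/4}$. Put $b=2\exp(-N\gamma^2\zeta^2/18)$. The summands in Steps 2 and 3 are bounded by $3/\gamma$, and their bias is at most $\zeta$ by (15).

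For fixed $(x,t)$, Hoeffding's inequality gives $|\hat\psi_{g,f}(x,t)-\psi_{g,f}(x,t)|\le2\zeta$, except with probability $b$. Consider the probability measure $P(dx\mid g)\,(q^*+q)_t(x)/2$ on pairs $(x,t)$. By Fubini's theorem and Markov's inequality, the exceptional pairs have measure at most $\zeta$, except with probability $b/\zeta$. In that case
$$\big|\langle q^*-q,\hat\psi_{g,f}-\psi_{g,f}\rangle_g\big|\le2(2\zeta+2\zeta)=8\zeta.\tag{17}$$
Given the first batch, each value in Step 3 is within $2\zeta$ of $\langle q^*-q,\psi\rangle_g$, except with probability $b$. Call the round *accurate* if all these events hold.

**Termination.** In an accurate round that updates $q$, the chosen test has $\langle q^*-q,\psi\rangle_g\ge2\zeta$. By Hoeffding's lemma, the logarithm of the normalizing constant at $x$ is at most $2\zeta\sum_tq_t(x)\psi(x,t)+2\zeta^2$. The divergence $\mathbb E\,\mathrm{KL}(q^*(X)\,\|\,q(X))$ therefore falls by at least
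$$P(g)(4\zeta^2-2\zeta^2)\ge2\kappa\zeta^2 .$$
It is initially at most $\log(\tau+1)$. So if all rounds are accurate, there are at most $1+\log(\tau+1)/(2\kappa\zeta^2)$ of them. A union bound makes that many rounds accurate with probability $1-\delta$, for some
$$N=O\!\left(\frac1{\gamma^2\varepsilon^2}\log\frac{mJ|\mathcal I|\tau}{\kappa\varepsilon\delta}\right).$$
This gives the stated sample size.

**The output.** At termination, every test satisfies $|\langle q^*-q,\psi\rangle_g|\le6\zeta$. This proves (i). Taking $I=[0,1]$ proves the calibration claim in (iii). By (16) and (17),
$$|K_g(f)-B_{g,f}(q,q)|\le29\zeta\qquad\text{for all }f\in\mathcal F\cup\{-\hat h,\hat L\}.\tag{18}$$

Now $B_{g,f}(q,q)$ is the net concordance of $f$ in the population with the same covariates, event law $q$ and censoring law $\hat G$. In that population, $\hat h$ is the true hazard and $\hat L$ is the lottery. Equation (2) and Proposition 1 give
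$$B_{g,-\hat h}(q,q)\ge B_{g,f}(q,q),\qquad B_{g,\hat L}(q,q)\ge\varphi\big(B_{g,-\hat h}(q,q)\big).$$
The function $\varphi$ is increasing and 1-Lipschitz on $[-1,1]$. Together with (18), this proves (ii) and (iii) with error $58\zeta\le\varepsilon$. ∎

No method can replace $\varphi$ in part (iii) by a larger continuous function on $[0,1]$. Taking $\mathcal F=\{R\}$ would contradict Theorem 1(b).

## 6. Examples

**Example 1: a loss with two subgroups and two time steps.** The size of the construction in Proposition 2 serves to reach the exact curve. A positive loss needs very little.

Take two equally likely types $A$ and $B$, with $C=\tau=2$. Let $(S_1,S_2)=(1,\frac23)$ for $A$ and $(\frac13,\frac13)$ for $B$. Type $B$ has an early risk and type $A$ a late one, as with surgery and conservative care. For a mixed pair, $|e_1|=\frac23$ and $|e_2|=\frac19$. The whole population therefore has $K^*=\frac7{18}$.

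At time 2 the optimal ranking puts $A$ below $B$. But if $f$ is $\varepsilon$-calibrated on both types, then
$$P\big(f_2(A,\xi)>f_2(B,\xi')\big)\ge\mathbb Ef_2(A,\xi)-\mathbb Ef_2(B,\xi')\ge\tfrac13-2\varepsilon .$$
By (1), every such model has $K(f)\le K^*-\frac1{27}+\frac{2\varepsilon}9$ on the whole population.

**Example 2: calibration conditional on the prediction.** The multicalibration of Hébert-Johnson et al. (2018) conditions on the predicted value as well as on the subgroup. Within a single type $x$, the event time is independent of the prediction. The expected calibration error at time $t$ is therefore $\mathbb E|f_t(x,\xi)-S_t(x)|$.

Let $r\ge3$. Take as the whole population the $r$ types of Lemma 3, with $p=1$, $k=r^2$, $H=\{1,\dots,r^3\}$ and $A=\{0,\dots,k-r\}$. Lemma 3(iii) and (12) give $K^*\ge1-7/r$.

Suppose the expected calibration error is at most $r^{-3}$ for each type and time. At time $t(j,a)$, each type $x^{a'}$ with $a'\le a-2$ has true survival at least $1/k$ below that of $x^a$. By Markov's inequality, the predictions fail to have this strict order with probability at most $2/r$. Thus $\sigma_{t(j,a)}(x^a,x^{a'})\le-1+4/r$ for these $(r-1)(r-2)/2$ pairs, and so $\bar\sigma_j\le5/r$. Lemma 3(ii) gives
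$$K(f)\le 9/r .$$
Under this stronger requirement, no positive fraction of the concordance can be guaranteed. This is an extreme case of the impropriety found by Rindt et al. (2022).

## 7. Practical Implications

A drop in C-index after subgroup calibration is not, by itself, evidence of poor optimization. Table 2 shows the worst case when almost all pairs are comparable.

**Table 2.** The curve of Theorem 1 on the C-index scale, as $\pi_g\to1$.

| Best attainable C-index | 0.600 | 0.700 | 0.800 | 0.900 | 1.000 |
|---|---|---|---|---|---|
| Best guarantee under subgroup calibration | 0.551 | 0.605 | 0.668 | 0.743 | 0.833 |

The unavoidable loss is smaller for rare outcomes. If no patient's risk within the horizon exceeds 10%, then 82% of the C-index above chance can be retained in every subgroup. These are worst-case statements. They do not identify the cause of the losses observed on any particular dataset.

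The lottery should not be used to advise patients. Its predictions are nearly 0 or 1, and as $\varepsilon\to0$ its Brier score at time $t$ tends to $2\,\mathbb E[S_t(1-S_t)]$, twice that of the true curves. Yet it meets every constraint on subgroup averages and is optimal in the worst case for concordance. An evaluation that uses only those two criteria can therefore prefer it to the truth, as it does in Example 2. A proper scoring rule should be reported as well.

Theorem 3(i)–(ii) suggests a more useful arrangement. A system can report the multicalibrated curve $\hat S$ for prognosis and use its hazard $\hat h$ for ranking, as Gandy and Matcham (2022) recommend. Under Assumptions 1 and 2, this ranks within $\varepsilon$ of the original model in every subgroup.

## 8. Conclusion and Future Work

We have determined the worst-case cost of calibrating subgroup-average survival curves, as measured by time-dependent concordance within subgroups. An attainable net concordance $d$ can always be converted into $d/2+d^3/6$, and no larger value can be guaranteed. With an accurate censoring model, post-processing reaches this guarantee.

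Two questions remain open. Our converse uses horizons and subgroup families of Ramsey size, and we do not know the exact trade-off for a prescribed number of subgroups. We also do not know the exact worst case when concordance is measured only on the whole population. Example 1 shows that this loss is positive, and Theorem 1(a) bounds it from above.

## References

Alon N, Livni R, Malliaris M, Moran S (2019) Private PAC learning implies finite Littlestone dimension. *STOC*.

Antolini L, Boracchi P, Biganzoli E (2005) A time-dependent discrimination index for survival data. *Statistics in Medicine* 24:3927–3944.

Dwork C, Kim MP, Reingold O, Rothblum GN, Yona G (2019) Learning from outcomes: Evidence-based rankings. *FOCS*.

Dwork C, Kim MP, Reingold O, Rothblum GN, Yona G (2021) Outcome indistinguishability. *STOC*.

Gandy A, Matcham TJ (2022) A proper concordance index for time-varying risk. arXiv:2208.03213.

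Goldstein M, Han X, Puli A, Perotte A, Ranganath R (2020) X-CAL: Explicit calibration for survival analysis. *NeurIPS*.

Gopalan P, Hu L, Kim MP, Reingold O, Wieder U (2023) Loss minimization through the lens of outcome indistinguishability. *ITCS*.

Hébert-Johnson Ú, Kim MP, Reingold O, Rothblum GN (2018) Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

Kamran F, Wiens J (2021) Estimating calibrated individualized survival curves with deep learning. *AAAI*.

Qi S, Yu Y, Greiner R (2024a) Conformalized survival distributions: A generic post-process to increase calibration. *ICML*.

Qi S, Yu Y, Greiner R (2024b) Toward conditional distribution calibration in survival prediction. *NeurIPS*. arXiv:2410.20579.

Ramsey FP (1930) On a problem of formal logic. *Proceedings of the London Mathematical Society* 30:264–286.

Rindt D, Hu R, Steinsaltz D, Sejdinovic D (2022) Survival regression with proper scoring rules and monotonic neural networks. *AISTATS*. arXiv:2103.14755.

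Robins JM, Rotnitzky A (1992) Recovery of information and adjustment for dependent censoring using surrogate markers. *AIDS Epidemiology: Methodological Issues* (Birkhäuser), 297–331.

Suttaket T, Kok S (2025) In-training multicalibrated survival analysis for healthcare via constrained optimization. arXiv:2507.02807.

Wang H, Bhattacharya R, Henao R, Wojdyla D, Hong C, Engelhard M (2026) Towards fair predictions: Group conditional concordance index to quantify fairness in time-to-event prognostication. arXiv:2606.16872.

Yao AC (1981) Should tables be sorted? *Journal of the ACM* 28:615–628.
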